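\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Optimism in the Fenchel Game:\\ The Sharp Complexity of Acceleration with Mirror Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated mirror methods see the geometry of a problem only through a strongly convex regularizer, and they can be read as two no-regret learners playing the Fenchel game. We show that no-regret dynamics are minimax optimal among all deterministic methods with this access, constants included, for problems whose underlying norm comes from an inner product. For bilinear zero-sum games the optimality is exact at every horizon $T$: the minimax duality gap is $2L\sqrt{D_\X D_\Y}/(\cot\frac{\pi}{4T+4}-1)$, where $D_\X,D_\Y$ are the ranges of the regularizers. For $L$-smooth convex minimization the minimax error is $(\pi^2/4+o(1))LD_\X/T^2$. With strong convexity $\mu$, the best linear rate is $\exp(-(4/\pi+o(1))T\sqrt{\mu/L})$. In the optimal dynamics each player predicts her opponent by a discrete Hilbert transform of the past moves. Two consequences hold for arbitrary norms. No deterministic mirror method attains the constant $2$ of the Euclidean optimized gradient method, and Nesterov's constant $4$ is not optimal either.
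\end{abstract}

\section{Introduction}

Our aim is to determine how fast a first-order method can be when it accesses the domain through a regularizer. Let $f$ be convex and $L$-smooth in some norm. Let $\phi$ be $1$-strongly convex in the same norm on a convex set $\X$, with range $D_\X$. Nesterov's accelerated method and its variants \cite{N05,T08} minimize $f$ over $\X$ with error $(4+o(1))LD_\X/T^2$, using $T$ gradients of $f$ together with \emph{mirror steps} $w\mapsto\argmin_{x\in\X}\ip{w}{x}+\phi(x)$. Wang, Abernethy and Levy \cite{WAL} showed that such methods arise when two online learners repeatedly play the \emph{Fenchel game}, with payoff
\[
 \ip{x}{y}-f^*(y).
\]
Acceleration comes from \emph{optimism}: one player guesses that her opponent will repeat his last move. Their framework recovers the classical rates up to constant factors. It leaves open whether the best possible method is a no-regret dynamic, and what the best possible guess is.

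Sharp answers are known for the Euclidean regularizer $\phi(x)=\frac12\|x-x_0\|_2^2$. The optimized gradient method has error $(2+o(1))L\phi(x^*)/T^2$ and is exactly optimal \cite{DT14,KF16,D17}. Its analysis uses the inner product explicitly. For general regularizers, to our knowledge, neither a constant below $4$ nor a lower bound above $2$ was known.

We show that the answer is neither $2$ nor $4$. Suppose that the norm comes from an inner product, which the method is not given, and that $\X$ and $\phi$ are otherwise arbitrary. Then the optimal constant is $\pi^2/4\approx2.467$, and a no-regret dynamic attains it. The same dynamic has the optimal exponent for strongly convex problems. For zero-sum games a variant is exactly optimal for every $T$. In all three cases the optimal number of iterations is asymptotically $\pi/4$ times the number needed by the guarantee for the usual guess.

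The reason is as follows. If the players move alternately and guess linearly, the sum of their regrets is at most the regularization cost, plus a bilinear form in their increments, minus the squared lengths of these increments. Two diagonals of the bilinear form are the weights of the rounds. All its other entries can be chosen freely through the guesses. So we want a matrix of operator norm one in which these two diagonals are as large as possible, and the discrete Hilbert transform is the solution. The dual of this extremal problem is solved by two matrices with nonpositive off-diagonal entries. That sign pattern lets us turn the dual solution into an instance that is hard for every deterministic method.

Section~\ref{sec:nr} sets up the dynamics and proves one meta theorem for them. Section~\ref{sec:old} recovers the classical guarantees, Section~\ref{sec:new} gives the new algorithms, and Section~\ref{sec:lower} proves the matching lower bounds. Table~\ref{tab} summarizes the results.

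Two questions are not settled here. Over \emph{all} norms we locate the optimal constant only between $\pi^2/4$ and $3.95$. Also, the lower bounds do not cover methods that are randomized or that are given the norm itself. In the Euclidean case, knowing the norm does help \cite{KF16,JGR}.

\section{Preliminaries}

\subsection{Convex Analysis}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|}\hline
Problem and norm & Form of the error & Usual guess & New dynamics & Lower bound\\\hline
Convex, inner product & $c\,LD_\X/T^2$ & $4$ & $\pi^2/4$ (Thm.~\ref{thm:hilbert}) & $\pi^2/4$ (Thm.~\ref{thm:lowP})\\
Strongly convex, inner product & $\exp(-c\,T\sqrt{\mu/L})$ & $1$ & $4/\pi$ (Thm.~\ref{thm:hilbert}) & $4/\pi$ (Thm.~\ref{thm:lowP})\\
Zero-sum, inner product & $c\,L\sqrt{D_\X D_\Y}/T$ & $2$ & $\pi/2$ (Thm.~\ref{thm:game}) & $\pi/2$ (Thm.~\ref{thm:lowG})\\
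Convex, any norm & $c\,LD_\X/T^2$ & $4$ & $3.95$ (Thm.~\ref{thm:all}) & $\pi^2/4$ (Thm.~\ref{thm:lowP})\\\hline
\end{tabular}
\caption{Asymptotic values of the constant $c$ for mirror methods. In the zero-sum row, the upper and lower bounds agree for every $T$.}\label{tab}
\end{table}

\paragraph{Smoothness and strong convexity.}
A function $f:\R^d\to\R$ is $L$-smooth if $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$. A function $\Theta$ is $\lambda$-strongly convex if
\[
\Theta(\tau z+(1-\tau)z')\le\tau\Theta(z)+(1-\tau)\Theta(z')-\tfrac\lambda2\tau(1-\tau)\|z-z'\|^2\qquad(0\le\tau\le1).
\]
If $\Theta$ is also closed and $\lambda>0$, it has a unique minimizer $z$, and
\begin{equation}\label{eq:growth}
\Theta(z')\ge\Theta(z)+\tfrac\lambda2\|z'-z\|^2\qquad\text{for all }z'.
\end{equation}
A closed convex $f$ is $L$-smooth if and only if its conjugate $f^*$ is $1/L$-strongly convex in the dual norm \cite{KST}. In that case $f(z)=\max_y\ip{z}{y}-f^*(y)$, and the maximizer is $\nabla f(z)$.

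\paragraph{Setups.}
A \emph{setup} consists of a norm, a closed convex set $\X$, and a closed $1$-strongly convex regularizer $\phi:\X\to\R$ with $\min_\X\phi=0$. We write $x_0$ for the minimizer of $\phi$, and $D_\X:=\sup_\X\phi$. The setup is \emph{Hilbertian} if the norm comes from an inner product. The regularizer need not be quadratic.

\subsection{Min-max Problems and the Fenchel Game}

We study two problems. In the first, $f$ is convex and $L$-smooth and $\mu\ge0$:
\begin{equation}\tag{P}\label{P}
\min_{x\in\X}F(x):=f(x)+\mu\phi(x).
\end{equation}
The second involves another setup $(\Y,\psi)$, with both sets compact:
\begin{equation}\tag{G}\label{G}
\min_{x\in\X}\max_{y\in\Y}C(x,y):=\ip{Mx}{y}+\ip{c}{x}-\ip{c'}{y},\qquad |\ip{Mx}{y}|\le L\|x\|\|y\|.
\end{equation}
Here the error is $\Gap(\hat x,\hat y):=\max_{v\in\Y}C(\hat x,v)-\min_{u\in\X}C(u,\hat y)$.

In algorithms and proofs we take $L=1$, by dividing $F$ or $C$ by $L$. Both problems are then games with payoff
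\[
g(x,y):=C(x,y)+\mu\phi(x)-\nu\psi(y).
\]
For \eqref{G} we take $\mu=\nu=0$. For \eqref{P} we take the Fenchel game: $C(x,y)=\ip{x}{y}$, $\nu=1$, and $\psi=f^*$ on $\Y=\operatorname{dom}f^*$ with the dual norm. Since $F=\max_y g(\cdot,y)$,
\begin{equation}\label{eq:fenchel}
F(\hat x)-F(u)\le g(\hat x,\nabla f(\hat x))-g(u,\hat y)\qquad(\hat x,u\in\X,\ \hat y\in\Y).
\end{equation}

\paragraph{Mirror methods.}
A \emph{mirror method} for \eqref{P} is any deterministic algorithm that knows $d,T,L,\mu,D_\X$, outputs a point of $\X$, and makes the following calls at arbitrary points of $\R^d$:
\begin{itemize}
\item $T$ \emph{counted} calls $z\mapsto(f(z),\nabla f(z))$;
\item \emph{free} calls to the mirror step $w\mapsto\argmin_{x\in\X}\ip{w}{x}+\phi(x)$;
\item free calls $x\mapsto(\phi(x),\nabla\phi(x))$, when $\phi$ is given as a differentiable function on $\R^d$.
\end{itemize}
The number of free calls may be arbitrarily large, but its bound must not depend on $d$. We make no linear span assumption. The class contains methods built from Bregman proximal steps as well as those built from dual averaging.

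For \eqref{G}, the counted calls are $y\mapsto\nabla_xC(\cdot,y)$. The calls $x\mapsto\nabla_yC(x,\cdot)$ and the regularizer calls of both players are free, and $D_\Y$ is also known.

Define the minimax risks
\[
\Risk_T(L,\mu):=\inf\sup\frac{F(\hat x)-\min_\X F}{D_\X},\qquad
\Risk^{\rm game}_T:=\inf\sup\frac{\Gap(\hat x,\hat y)}{L\sqrt{D_\X D_\Y}}.
\]
The infima are over mirror methods. The suprema are over Hilbertian instances of all dimensions whose regularizers have finite positive range. Rates for \eqref{P} will be expressed through
\[
S(t):=\frac{\sinh^2(t\sqrt{\mu/L})}{\mu},\qquad\text{with }S(t):=t^2/L\text{ if }\mu=0.
\]

\section{No-regret learning algorithms}\label{sec:nr}

\subsection{Optimistic Follow the Regularized Leader}

Both players will use Optimistic FTRL \cite{RS13,SALS}, which minimizes the sum of a regularizer, the past losses and a guess of the current loss. In our games the guess differs from the true loss by an affine function, whose slope we call $e_t$. We use the following form of the standard regret bound.

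\begin{lemma}\label{lem:oftrl}
Suppose that $\Theta_t:=R+\sum_{i\le t}\ell_i$ is closed and $\lambda_t$-strongly convex with $\lambda_t>0$, and let $z_t:=\argmin_z\Theta_t(z)+\ip{e_t}{z}$ for $t=1,\dots,n$. For every comparator $z_{n+1}$,
\[
\sum_{t=1}^n\big(\ell_t(z_t)-\ell_t(z_{n+1})\big)\le R(z_{n+1})-R(z_1)+\sum_{t=1}^n\Big(\ip{e_t}{z_{t+1}-z_t}-\frac{\lambda_t}2\|z_{t+1}-z_t\|^2\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:growth}, $\Theta_t(z_t)-\Theta_t(z_{t+1})$ is at most the $t$-th term of the last sum. These differences add up to $R(z_1)+\sum_t\ell_t(z_t)-\Theta_n(z_{n+1})$.
\end{proof}

\subsection{Framework: alternating play with linear guesses}

We modify the protocol of \cite{WAL} so that each move is scored against both neighboring moves of the opponent. The order of play is $y_1,x_1,y_2,\dots,x_T,y_{T+1}$. The pair $(x_t,y_t)$ has weight $\alpha_t$, and the pair $(x_t,y_{t+1})$ has weight $\beta_t$. Denote the increments by
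\[
s_t:=x_t-x_{t-1},\qquad\Delta_t:=y_{t+1}-y_t.
\]
A single matrix specifies both the weights and the guesses.

\begin{framed}
\noindent\textbf{Protocol 1} (Alternating optimistic dynamics).

\smallskip\noindent
\textbf{Input:} $Q\in\R^{T\times(T+1)}$ with $\alpha_t:=Q_{tt}>0$ and $\beta_t:=-Q_{t,t+1}>0$. Put $\beta_0=\alpha_{T+1}=0$ and $A_t:=\sum_{i\le t}(\alpha_i+\beta_i)$.

\smallskip\noindent
\textbf{For} $t=1,\dots,T$:
\begin{align*}
\tilde x_t&\gets x_{t-1}-\frac1{\alpha_t}\sum_{j=1}^{t-1}Q_{tj}s_j,\\
y_t&\gets\argmax_{y\in\Y}\ \sum_{i<t}(\alpha_i+\beta_i)g(x_i,y)+\alpha_t\big(C(\tilde x_t,y)-\nu\psi(y)\big)-(1-\nu)\psi(y),\\
\tilde y_{t+1}&\gets y_t+\frac1{\beta_t}\sum_{i=1}^{t-1}Q_{i,t+1}\Delta_i,\\
x_t&\gets\argmin_{x\in\X}\ \sum_{i\le t}(\alpha_i+\beta_{i-1})C(x,y_i)+\beta_tC(x,\tilde y_{t+1})+(1+\mu A_t)\phi(x).
\end{align*}
Compute $y_{T+1}$ by the same rule.

\smallskip\noindent
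\textbf{Output:} $\bar x_T=\frac1{A_T}\sum_{t\le T}(\alpha_t+\beta_t)x_t$ and $\bar y_T=\frac1{A_T}\sum_{t\le T}(\alpha_ty_t+\beta_ty_{t+1})$.
\end{framed}

This is a mirror method with $T$ counted calls. In \eqref{G}, the guess $\tilde y_{t+1}$ is an affine combination of $y_1,\dots,y_t$, so it needs no call of its own. In \eqref{P}, each $y_t$ is one gradient of $f$, and $\bar x_T$ does not depend on $y_{T+1}$.

\begin{theorem}\label{thm:meta}
Define $a_i,b_j>0$ and a normalized matrix $\hat Q$ by
\begin{equation}\label{eq:ab}
a_i^2:=1-\nu+\nu(A_{i-1}+\alpha_i),\qquad b_j^2:=1+\mu A_{j-1},\qquad\hat Q_{ij}:=\frac{Q_{ij}}{a_ib_j}.
\end{equation}
Assume one of the following:
\begin{enumerate}
\item[(i)] the norms are Hilbertian and $\|\hat Q\|_{\rm op}\le1$;
\item[(ii)] the norms are arbitrary and $\|(|\hat Q_{ij}|)_{ij}\|_{\rm op}\le1$.
\end{enumerate}
Then for all $u\in\X$ and $v\in\Y$,
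\[
g(\bar x_T,v)-g(u,\bar y_T)\le\frac{\phi(u)+(1-\nu)\psi(v)}{A_T}.
\]
\end{theorem}

\begin{proof}
Put $x_{T+1}:=u$. The $x$-player is an instance of Lemma~\ref{lem:oftrl} with $n=T$, $R=\phi$, losses $\alpha_tg(\cdot,y_t)+\beta_tg(\cdot,y_{t+1})$, moduli $b_{t+1}^2$, and
\[
e_t=\beta_tM^\top(\tilde y_{t+1}-y_{t+1})=M^\top\sum_{i\le t}Q_{i,t+1}\Delta_i.
\]
Since $\phi(x_1)\ge\frac12\|s_1\|^2$, his regret against $u$ is at most
\[
\phi(u)+\sum_{i<j}Q_{ij}\ip{Ms_j}{\Delta_i}-\frac12\sum_{j=1}^{T+1}b_j^2\|s_j\|^2.
\]
The $y$-player is an instance with $n=T+1$, $R=(1-\nu)\psi\ge0$, and losses $-\beta_{t-1}g(x_{t-1},\cdot)-\alpha_tg(x_t,\cdot)$. Her moduli are $a_t^2$. Her errors are $e_{T+1}=0$ and, for $t\le T$,
\[
e_t=\alpha_tM(x_t-\tilde x_t)=M\sum_{j\le t}Q_{tj}s_j.
\]
So her regret against $v$ is at most
\[
(1-\nu)\psi(v)+\sum_{j\le i}Q_{ij}\ip{Ms_j}{\Delta_i}-\frac12\sum_{i=1}^Ta_i^2\|\Delta_i\|^2.
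\]
When we add the two regrets, the realized payoffs cancel. By Jensen's inequality,
\[
A_T\big(g(\bar x_T,v)-g(u,\bar y_T)\big)\le\phi(u)+(1-\nu)\psi(v)+\sum_{i,j}\hat Q_{ij}\ip{Mb_js_j}{a_i\Delta_i}-\frac12\sum_j\|b_js_j\|^2-\frac12\sum_i\|a_i\Delta_i\|^2.
\]
The bilinear term is at most $(\sum_j\|b_js_j\|^2)^{1/2}(\sum_i\|a_i\Delta_i\|^2)^{1/2}$. In case (i) this holds because $\|\hat Q\otimes M\|_{\rm op}\le1$ in orthonormal coordinates. In case (ii) we first apply $|\ip{Ms}{\Delta}|\le\|s\|\|\Delta\|$ to each term. Hence the last three terms have a nonpositive sum.
\end{proof}

\paragraph{Faster rates through cancellation.}
Cancelling one player's prediction errors against the other's negative terms is the idea of \cite{RS13,SALS}. It was applied to the Fenchel game in \cite{WA18,WAL}; see also \cite{LZ18} for a game interpretation of acceleration. Those analyses, like that of the primal-dual method of \cite{CP16}, bound the cross terms one at a time, as in case (ii). The gain in case (i) comes from cancellation between different rounds.

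\section{Recovery of existing guarantees}\label{sec:old}

In the Fenchel game, the normalization \eqref{eq:ab} depends on $Q$ itself. This dependence can be solved in closed form when $\hat Q$ is a convolution.

\begin{proposition}\label{prop:kernel}
Let $k:\mathbb Z\to\R$ satisfy $k(0)=-k(-1)=\theta>0$. Set $a_0=0$, $b_1=1$, and
\begin{equation}\label{eq:rec}
a_t=a_{t-1}+\theta b_t,\qquad b_{t+1}=b_t+\theta\mu a_t,\qquad Q_{ij}=a_ib_j\,k(i-j).
\end{equation}
If the matrix $(k(i-j))_{ij}$ satisfies (i) or (ii), then Protocol~1 for \eqref{P} guarantees, for all $u\in\X$,
\[
F(\bar x_T)-F(u)\le
\begin{cases}
\dfrac{L\phi(u)}{\theta^2\,T(T+1)}&\text{if }\mu=0,\\[3mm]
\dfrac{\mu\phi(u)}{\sinh^2(T\omega)}&\text{if }\mu>0,
\end{cases}
\qquad\omega:=2\arsinh\Big(\frac\theta2\sqrt{\mu/L}\Big).
\]
\end{proposition}

\begin{proof}
We have $\alpha_t+\beta_t=\theta a_t(b_t+b_{t+1})=a_t(a_{t+1}-a_{t-1})$, so $A_t=a_ta_{t+1}$. It follows that
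\[
A_{t-1}+\alpha_t=a_t(a_{t-1}+\theta b_t)=a_t^2,\qquad b_{t+1}^2-b_t^2=\theta\mu a_t(b_t+b_{t+1})=\mu(A_t-A_{t-1}).
\]
Thus the sequences in \eqref{eq:rec} are those in \eqref{eq:ab}. Theorem~\ref{thm:meta} and \eqref{eq:fenchel} give $F(\bar x_T)-F(u)\le\phi(u)/(a_Ta_{T+1})$.

It remains to solve $a_{t+1}-2a_t+a_{t-1}=\theta^2\mu a_t$ with $a_0=0$ and $a_1=\theta$. If $\mu=0$, then $a_t=\theta t$. Otherwise $a_t=\sinh(t\omega)/(\sqrt\mu\cosh\frac\omega2)$, and we use $\sinh((T+1)\omega)\ge\sinh(T\omega)\cosh^2\frac\omega2$.
\end{proof}

The usual guesses $\tilde x_t=x_{t-1}$ and $\tilde y_{t+1}=y_t$ correspond to a kernel supported on $\{0,-1\}$. With $\theta=\frac12$, condition (ii) holds. We recover, in every norm, Nesterov's bound $4L\phi(u)/(T(T+1))$ and the linear rate $\exp(-(1-o(1))T\sqrt{\mu/L})$.

For \eqref{G}, we first balance the two setups. Multiply the norm on $\X$ by $\rho$ and $\phi$ by $\rho^2$, and divide the norm on $\Y$ by $\rho$ and $\psi$ by $\rho^2$. This preserves $L$, and for a suitable $\rho$ both ranges equal $\sqrt{D_\X D_\Y}$. Theorem~\ref{thm:meta} then reads
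\begin{equation}\label{eq:gap}
\Gap(\bar x_T,\bar y_T)\le\frac{2L\sqrt{D_\X D_\Y}}{A_T}.
\end{equation}
The usual guesses with $\alpha_t=\beta_t=\frac12$ give $A_T=T$, which is the classical $O(1/T)$ rate \cite{Nem04,N05,CP16}.

\section{New algorithms}\label{sec:new}

\subsection{Acceleration with Hilbert transform guesses}

We now use the kernel of the discrete Hilbert transform \cite{Tit},
\begin{equation}\label{eq:k}
k(r):=\frac{2}{\pi(2r+1)},\qquad\theta=\frac2\pi.
\end{equation}
For $\mu=0$ we have $a_t=\theta t$, $b_t=1$ and $\alpha_t=\beta_t=\theta^2t$. Substituting these values into Protocol~1 gives the following method.

\begin{framed}
\noindent\textbf{Algorithm 2} (Hilbert transform acceleration, $\mu=0$).

\smallskip\noindent\emph{Iterative description.} For $t=1,2,\dots$:
\begin{align*}
\tilde x_t&\gets x_{t-1}-\sum_{j=1}^{t-1}\frac{x_j-x_{j-1}}{2(t-j)+1},\\
y_t&\gets\nabla f\Big(\frac1{t^2}\Big(\sum_{i<t}2i\,x_i+t\,\tilde x_t\Big)\Big),\\
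\tilde y_{t+1}&\gets y_t-\sum_{i=1}^{t-1}\frac it\cdot\frac{y_{i+1}-y_i}{2(t-i)+1},\\
x_t&\gets\argmin_{x\in\X}\ \frac4{\pi^2L}\Big\langle\sum_{i\le t}(2i-1)y_i+t\,\tilde y_{t+1},\,x\Big\rangle+\phi(x).
\end{align*}
\emph{Game description.} Protocol~1 with payoff $\ip{x}{y}-f^*(y)$ and $Q_{ij}=\dfrac{4i}{\pi^2(2i-2j+1)}$.

\smallskip\noindent\textbf{Output:} $\bar x_T=\frac2{T(T+1)}\sum_{t\le T}t\,x_t$.
\end{framed}

\begin{theorem}\label{thm:hilbert}
In every Hilbertian setup, Algorithm~2 satisfies, for all $T\ge1$ and $u\in\X$,
\[
f(\bar x_T)-f(u)\le\frac{\pi^2}4\cdot\frac{L\,\phi(u)}{T(T+1)}.
\]
For $\mu>0$, Protocol~1 with \eqref{eq:rec} and \eqref{eq:k} satisfies
\[
F(\bar x_T)-F(u)\le\frac{\mu\,\phi(u)}{\sinh^2\big(2T\arsinh(\frac1\pi\sqrt{\mu/L})\big)}.
\]
\end{theorem}
\begin{proof}
Direct integration gives $k(r)=\frac1{2\pi}\int_0^{2\pi}\mathrm i\,e^{-\mathrm i\xi/2}e^{-\mathrm ir\xi}\,d\xi$. So the $k(r)$ are the Fourier coefficients of a function of modulus one, and convolution with $k$ is unitary on $\ell_2(\mathbb Z)$. Its finite sections satisfy (i), and Proposition~\ref{prop:kernel} applies.
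\end{proof}

The method does not need to know $T$, and all its gradient queries lie in $\X$. Indeed,
\[
\tilde x_t=x_0+\sum_{j<t}\Big(1-\frac{b_j/b_t}{2(t-j)+1}\Big)s_j,
\]
and the coefficients lie in $[0,1]$ and decrease in $j$. So $\tilde x_t$ is a convex combination of earlier moves. In Algorithm~2, the move made $r<t$ rounds ago gets weight $2/(4r^2-1)$, that is, $\frac23,\frac2{15},\frac2{35},\dots$

\paragraph{Finite memory.}
Multiply $k(r)$ by $(1-|r+\frac12|/N)_+$ for an integer $N\ge1$. For $r=i-j$, this factor is the inner product of the $L_2$-normalized indicators of $[i,i+N]$ and $[j-\frac12,j-\frac12+N]$. Entrywise multiplication by inner products of unit vectors does not increase the operator norm. Hence Proposition~\ref{prop:kernel} holds with $\theta=\frac2\pi(1-\frac1{2N})$ for a method that stores $O(N)$ vectors.

\subsection{An exactly optimal dynamic for zero-sum games}

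Let $B\in\R^{T\times(T+1)}$ be the difference matrix, $(Bp)_i=p_i-p_{i+1}$. In \eqref{G} we have $\hat Q=Q$ and $A_T=\tr(QB^\top)$. Under (i), this trace is maximized by the polar factor of $B$.

\begin{theorem}\label{thm:game}
For Hilbertian setups, balanced as in \eqref{eq:gap}, Protocol~1 with
\begin{equation}\label{eq:Qgame}
Q_{ij}=\frac1{2T+2}\Big(\cot\frac{(2i-2j+1)\pi}{4T+4}+\cot\frac{(2i+2j-1)\pi}{4T+4}\Big)
\end{equation}
satisfies
\[
\Gap(\bar x_T,\bar y_T)\le\frac{2L\sqrt{D_\X D_\Y}}{E_T},\qquad E_T:=\cot\frac\pi{4T+4}-1=\frac{4T}\pi+O(1).
\]
\end{theorem}

\begin{proof}
Let $n=T+1$ and $\xi_l=l\pi/n$ for $1\le l\le T$. The vectors $\sqrt{2/n}\,(\sin i\xi_l)_{i\le T}$ are orthonormal, and so are the vectors $\sqrt{2/n}\,(\cos(j-\frac12)\xi_l)_{j\le n}$. The matrix $B$ maps the $l$-th cosine vector to $2\sin\frac{\xi_l}2$ times the $l$-th sine vector. Its singular values therefore sum to
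\begin{equation}\label{eq:nuc}
\sum_{l=1}^T2\sin\frac{l\pi}{2n}=E_T.
\end{equation}
Its polar factor has norm one and entries $\frac2n\sum_l\sin(i\xi_l)\cos((j-\frac12)\xi_l)$.

For $r\in\mathbb Z+\frac12$ we have $\sum_l\sin(r\xi_l)=\frac12\cot\frac{r\pi}{2n}-\frac12\sin(r\pi)$. Apply this with $r=i-j+\frac12$ and $r=i+j-\frac12$. The two sine terms cancel, which shows that the polar factor is \eqref{eq:Qgame}. Since $|\cot\frac{l\pi}{4n}|<\cot\frac\pi{4n}$ for $1<l<4n-1$, we have $Q_{tt}>0>Q_{t,t+1}$. Finally, $A_T=\tr(QB^\top)=E_T$, and \eqref{eq:gap} applies.
\end{proof}

\subsection{Below Nesterov's constant in every norm}

Condition (ii) cannot hold for all $T$ when $\theta>\frac12$, so one might expect the constant $4$ to be optimal over all norms. It is not. Strong convexity on three consecutive iterates gives a weak substitute for the parallelogram law, and this is enough for a strict improvement.

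\begin{theorem}\label{thm:all}
For every $T\ge1$ there is a mirror method that, in every setup, satisfies
\[
f(\bar x_T)-f(u)\le\frac{3.95\,L\,\phi(u)}{T(T+1)}\qquad\text{for all }u\in\X.
\]
\end{theorem}

The method is again a pair of optimistic learners in the Fenchel game. It is described and analyzed in Appendix~\ref{app:all}.

\subsection{Related works}

Exactly optimal Euclidean methods grew out of performance estimation \cite{DT14}. They are known for smooth convex problems \cite{KF16,D17}, for strongly convex problems \cite{VFL,TD23,DT22}, and for composite problems with Euclidean proximal steps \cite{JGR}. See \cite{GJP} for recent results on their uniqueness. In the strongly convex case, the constant $c$ of Table~\ref{tab} equals $2$ for these methods. Park, Park and Ryu \cite{PPR} give Lyapunov and linear coupling analyses of the Euclidean gain. Shugart and Altschuler \cite{SA} separate the optimal rates for unconstrained quadratic min-max problems and linear variational inequalities, using conformal maps. Grimmer and Wang \cite{GW} study the primal-dual guarantees implicit in unconstrained first-order methods. Fixed-step methods built from $\nabla f$ and $\nabla\phi^*$ were formalized in \cite{KPODR}; they are mirror methods in our sense.

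\section{Lower bounds}\label{sec:lower}

We use the resisting oracle technique \cite{NY}, with instances that reveal one coordinate per counted call. As in Drori's construction \cite{D17}, the conjugate of the hard function is a quadratic on a simplex. Here the regularizer has this form too, and the two quadratics are chosen together.

\subsection{Chain regularizers}

Let $\Sigma_n:=\{p\in\R^n:1\ge p_1\ge\dots\ge p_n\ge0\}$, and let $\one$ be the all-ones vector. Let $\Pi_t$ set all coordinates after the $t$-th to zero. Call $\Phi$ a \emph{chain function} if $\Phi(\Pi_tp)\le\Phi(p)$ for all $t\ge0$ and all $p$ in its domain.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. For such a matrix $H$, write $\|p\|_H^2=p^\top Hp$ and define
\[
\Phi_H(p):=\frac12\sum_jH_{jj}p_j^2+\sum_{i<j}|H_{ij}|(1-p_i)p_j,\qquad p\in\Sigma_n.
\]

\begin{lemma}\label{lem:chain}
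The function $\Phi_H$ is a chain function and is $1$-strongly convex in $\|\cdot\|_H$. It satisfies
\[
\min\Phi_H=\Phi_H(0)=0,\qquad\max\Phi_H=\tfrac12\tr H,\qquad\partial_j\Phi_H(\one)=H_{jj}-\sum_{i>j}|H_{ij}|.
\]
On $\Sigma_n$ it is a uniform limit of continuously differentiable chain functions $\Phi_H^\delta:\R^n\to[0,\infty)$ that vanish at $0$ and are $1$-strongly convex in $\|\cdot\|_H$.
\end{lemma}

\begin{proof}
The Hessian of $\Phi_H$ is $H$. Every term of $\Phi_H$ is nonnegative on $\Sigma_n$, and $\Pi_t$ either preserves a term or makes it zero. This gives the chain property and the minimum. The maximum is attained at a vertex $\Pi_t\one$, where the cross terms vanish. The formula for the derivative is immediate.

For the last claim, put
\[
\Phi_H^\delta(p):=(1+\delta\|H\|_{\rm op})\min_{p'\in\Sigma_n}\Big(\Phi_H(p')+\frac{\|p-p'\|_2^2}{2\delta}\Big).
\]
Replacing $p'$ by $\Pi_tp'$ proves the chain property. The minimum is a Moreau envelope. It is continuously differentiable and converges uniformly to $\Phi_H$ on $\Sigma_n$ as $\delta\to0$. Its conjugate $\Phi_H^*+\frac\delta2\|\cdot\|_2^2$ is $(1+\delta\|H\|_{\rm op})$-smooth in $\|\cdot\|_{H^{-1}}$, which gives the strong convexity.
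\end{proof}

\begin{lemma}\label{lem:hide}
Let $M\in\R^{T\times(T+1)}$ satisfy $M_{ij}=0$ unless $j\in\{i,i+1\}$. Let $G,H$ be Stieltjes matrices such that
\begin{equation}\label{eq:dom}
|q^\top Mp|\le\|q\|_G\|p\|_H\qquad(q\in\R^T,\ p\in\R^{T+1}).
\end{equation}
For a scalar $c$, consider the game $C_0(p,q):=-cp_1+q^\top Mp$ on $\Sigma_{T+1}\times\Sigma_T$, with gap $\Gap_0$. Set
\[
f_0(p):=\max_{q\in\Sigma_T}C_0(p,q)-\Phi_G(q),\qquad F_0:=f_0+\mu\Phi_H,\qquad Z:=\{p\in\Sigma_{T+1}:p_{T+1}=0\}.
\]
Then
\[
\Risk^{\rm game}_T\ge\frac{\min_{Z\times\Sigma_T}\Gap_0}{\frac12\sqrt{\tr G\,\tr H}},\qquad
\Risk_T(1,\mu)\ge\frac{\min_ZF_0-\min_{\Sigma_{T+1}}F_0}{\frac12\tr H}.
\]
\end{lemma}

\begin{proof}
\emph{The instances.} Let $U\in\R^{d\times(T+1)}$ and $V\in\R^{d\times T}$ have orthonormal columns. Take
\[
\X=U\Sigma_{T+1},\qquad\phi(x)=\Phi_H^\delta(U^\top x),\qquad\|x\|^2=\|U^\top x\|_H^2+\|x-UU^\top x\|_2^2.
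\]
For \eqref{G}, define $\Y$, $\psi$ and the second norm in the same way from $V$ and $G$, and let $C(x,y)=C_0(U^\top x,V^\top y)$. For \eqref{P}, let $f(x)=f_0(U^\top x)$. Since $f_0(p)=-cp_1+\Phi_G^*(Mp)$, inequality \eqref{eq:dom} shows that both instances have $L=1$.

\emph{Supports.} Say that a vector has \emph{depth} $t$ if it is fixed by $\Pi_t$. In the coordinates $p,q$, consider a call whose argument has depth $t$.
\begin{itemize}
\item A mirror step returns a vector of depth $t$. Indeed, applying $\Pi_t$ preserves feasibility and does not increase the objective, and the minimizer is unique.
\item The gradient of a differentiable chain function on $\R^n$ has depth $t$, because the argument minimizes the function over the later coordinates.
\item The vector $\nabla_qC_0=Mp$ has depth $t$, and $\nabla_pC_0=M^\top q-(c,0,\dots,0)$ has depth $t+1$.
\item The maximizer $q$ in $f_0(p)$ has depth $t$, by the argument for mirror steps. So $\nabla f_0(p)$ has depth $t+1$.
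\end{itemize}

\emph{The resisting oracle.} Fix a mirror method that makes at most $N$ calls in total, and take $d\ge N+T+2$. When it makes its $t$-th counted call, choose the $t$-th columns of $U$ and $V$. Choose each to be orthogonal to the earlier columns of its matrix and to the arguments of all calls so far, including the current one. When the method stops, choose the last column of $U$ in the same way, and also orthogonal to the output $\hat x$.

With these choices, the argument of any call preceded by exactly $t$ counted calls has depth $t$ in the coordinates $p,q$. By the list above, its answer involves only columns that have already been chosen. All answers are therefore consistent with the final instance, and $U^\top\hat x\in Z$. Letting $\delta\to0$ and using Lemma~\ref{lem:chain} gives both bounds.
\end{proof}

\subsection{Zero-sum games}

\begin{theorem}\label{thm:lowG}
For every $T\ge1$,
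\[
\Risk^{\rm game}_T=\frac2{\cot\frac\pi{4T+4}-1}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:game}. For the lower bound, take $c=1$ and
\[
M=B,\qquad G=(BB^\top)^{1/2},\qquad H=(B^\top B)^{1/2}+\eta I,\qquad\eta>0.
\]
The singular value decomposition of $B$ and the Cauchy--Schwarz inequality give \eqref{eq:dom}.

Both $G$ and $H$ are positive definite. To check the signs, note that $BB^\top$ and $B^\top B$ each have the form $4(I-W)$, where $W$ has nonnegative entries and spectrum in $[0,1]$. The power series of $\sqrt{1-w}$ converges on $[0,1]$, and all its nonconstant coefficients are negative. So $G$ and $H$ are Stieltjes matrices.

By \eqref{eq:nuc}, $\tr G=E_T$ and $\tr H=E_T+\eta(T+1)$. For $p\in Z$ and any $q$, we have $C_0(p,\one)=-p_{T+1}=0$ and $C_0(\one,q)=-1$. Hence $\Gap_0(p,q)\ge1$. Apply Lemma~\ref{lem:hide} and let $\eta\to0$.
\end{proof}

\subsection{Smooth convex and strongly convex minimization}

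For \eqref{P} we use a slowly varying rescaling of a similar instance.

\begin{theorem}\label{thm:lowP}
Let $m\ge8$ be an integer, and suppose that $0\le\mu/L\le m^{-4}$. For every $T\ge1$,
\[
\Risk_T(L,\mu)\ge\frac1{S\big((\frac2\pi+\frac4m)T+(m+2)^2\big)}.
\]
\end{theorem}

\begin{proof}
Let $L=1$, $\theta=2/\pi$ and $\eta=8/m^2$.

\emph{Step 1: the scales.}
Let $\mathsf s(t)=\sinh(\sqrt\mu\,t)/\sqrt\mu$ and $\mathsf c(t)=\cosh(\sqrt\mu\,t)$, with $\mathsf s(t)=t$ if $\mu=0$. Then $S=\mathsf s^2$, and
\begin{equation}\label{eq:ode}
-\Big(\frac1{\mathsf s\mathsf c}\Big)'=\frac1{\mathsf s^2}+\frac\mu{\mathsf c^2},\qquad\Big(\frac{\mathsf s}{\mathsf c}\Big)'=\frac1{\mathsf c^2}.
\end{equation}
For $t\ge m^2$ we also have
\begin{equation}\label{eq:slow}
\frac{\mathsf s'}{\mathsf s}=\frac{\mathsf c}{\mathsf s}\le\sqrt\mu+\frac1t\le\frac2{m^2},\qquad\frac{\mathsf c'}{\mathsf c}\le\sqrt\mu\le\frac1{m^2}.
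\end{equation}
For $1\le j\le T+1$, set $\tau_j=\theta+4/m$ if $j\le T-m$, and $\tau_j=2$ otherwise. In both cases $\tau_j\le2$. Define
\[
t_j=m^2+\sum_{i=1}^j\tau_i,\qquad\gamma_j=\frac1{\mathsf s(t_j)},\qquad h_j=\frac1{\mathsf c(t_j)},\qquad\varepsilon_j=\gamma_jh_j\qquad(0\le j\le T+1).
\]
The right-hand sides in \eqref{eq:ode} are nonincreasing. Integrating them gives
\begin{equation}\label{eq:int}
\varepsilon_{j-1}-\varepsilon_j\ge\tau_j(\gamma_j^2+\mu h_j^2),\qquad\sum_{j=1}^{T+1}\tau_jh_j^2\le\frac{\mathsf s(t_{T+1})}{\mathsf c(t_{T+1})}.
\end{equation}

\emph{Step 2: the matrices.}
The Fourier coefficients of $|1-e^{\mathrm i\xi}|$ are $r_l=\frac4{\pi(1-4l^2)}$. Thus $r_0=2\theta$, $r_l<0$ for $l\ne0$, and $\sum_{l=1}^m|r_l|=\theta(1-\frac1{2m+1})$. Let $J_n=(r_{i-j})_{i,j\le n}$, which is positive semidefinite. Extend $q\in\R^T$ and $p\in\R^{T+1}$ by zero to $\mathbb Z$. Parseval's identity and the Cauchy--Schwarz inequality give
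\begin{equation}\label{eq:pars}
|q^\top Bp|\le\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\xi}|\,|\hat q(\xi)|\,|\hat p(\xi)|\,d\xi\le\|q\|_{J_T}\|p\|_{J_{T+1}}.
\end{equation}
Write $\Gamma=\diag(\gamma_1,\dots,\gamma_T)$ and $\Lambda=\diag(h_1,\dots,h_{T+1})$. Take $c=\varepsilon_0$ and
\[
M_{jj}=\varepsilon_j+\tau_j\gamma_j^2,\qquad M_{j,j+1}=-\varepsilon_j,\qquad G=\Gamma(J_T+\eta I)\Gamma,\qquad H=\Lambda(J_{T+1}+\eta I)\Lambda.
\]
Both $G$ and $H$ are Stieltjes matrices. The nonzero entries of $\Gamma^{-1}M\Lambda^{-1}$ are $1+\tau_j\mathsf c(t_j)/\mathsf s(t_j)$ and $-h_j/h_{j+1}$. By \eqref{eq:slow}, each is within $4/m^2$ of the corresponding entry of $B$. Hence $\|\Gamma^{-1}M\Lambda^{-1}-B\|_{\rm op}\le\eta$, and \eqref{eq:pars} gives
\[
|q^\top Mp|\le\|\Gamma q\|_{J_T}\|\Lambda p\|_{J_{T+1}}+\eta\|\Gamma q\|_2\|\Lambda p\|_2\le\|q\|_G\|p\|_H.
\]
This is \eqref{eq:dom}.

\emph{Step 3: the slopes at $\one$.}
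We claim that for all $j$,
\begin{equation}\label{eq:slope}
\partial_j\Phi_G(\one)\le\tau_j\gamma_j^2,\qquad\partial_j\Phi_H(\one)\le\tau_jh_j^2.
\end{equation}
For $j>T-m$ this follows from Lemma~\ref{lem:chain} and $2\theta+\eta\le2$. Let $j\le T-m$ and $1\le l\le m$. By \eqref{eq:slow}, $\gamma_{j+l}/\gamma_j\ge e^{-4l/m^2}\ge1-4/m$, and the same bound holds for $h_{j+l}/h_j$. So $\partial_j\Phi_G(\one)/\gamma_j^2$ and $\partial_j\Phi_H(\one)/h_j^2$ are both at most
\[
2\theta+\eta-\theta\Big(1-\frac1{2m+1}\Big)\Big(1-\frac4m\Big)\le\theta+\frac8{m^2}+\frac3m\le\tau_j.
\]

\emph{Step 4: the error on $Z$.}
Let $g_0(p,q)=C_0(p,q)+\mu\Phi_H(p)-\Phi_G(q)$. By \eqref{eq:slope} and \eqref{eq:int}, its derivatives at $(\one,\one)$ satisfy
\begin{align*}
\partial_{q_j}g_0&=\tau_j\gamma_j^2-\partial_j\Phi_G(\one)\ge0&&(j\le T),\\
\partial_{p_j}g_0&\le\varepsilon_j-\varepsilon_{j-1}+\tau_j(\gamma_j^2+\mu h_j^2)\le0&&(j\le T),\\
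\partial_{p_{T+1}}g_0&\le-\varepsilon_T+\mu\tau_{T+1}h_{T+1}^2\le-\varepsilon_{T+1}.
\end{align*}
Concavity in $q$ and the first line give $F_0(\one)=g_0(\one,\one)$. Convexity in $p$ and the other two lines give, for every $p\in Z$,
\[
F_0(p)\ge g_0(p,\one)\ge F_0(\one)+\varepsilon_{T+1}.
\]
Moreover, $\frac12\tr H=(\theta+\frac\eta2)\sum_jh_j^2\le\sum_j\tau_jh_j^2$. By Lemma~\ref{lem:hide} and \eqref{eq:int},
\[
\Risk_T(1,\mu)\ge\varepsilon_{T+1}\frac{\mathsf c(t_{T+1})}{\mathsf s(t_{T+1})}=\frac1{S(t_{T+1})}.
\]
The theorem follows because $t_{T+1}\le m^2+(\theta+\frac4m)T+2(m+1)$.
\end{proof}

\begin{corollary}\label{cor}
As $\min\{T,L/\mu\}\to\infty$, where $\mu=0$ is allowed,
\[
\Risk_T(L,\mu)=\frac1{S\big((\frac2\pi+o(1))T\big)}.
\]
In particular,
\[
\lim_{T\to\infty}\frac{T^2\,\Risk_T(L,0)}L=\frac{\pi^2}4.
\]
For $\mu>0$, the upper and lower limits of $-\frac1T\log\Risk_T(L,\mu)$ as $T\to\infty$ are both $(\frac4\pi+o(1))\sqrt{\mu/L}$ as $\mu/L\to0$.
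\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:hilbert} with Theorem~\ref{thm:lowP}, taking $m=\lfloor\min\{T^{1/3},(L/\mu)^{1/4}\}\rfloor$.
\end{proof}

A guarantee for all setups covers the Hilbertian ones. So no mirror method can carry the rate of the optimized gradient method, or of the triple momentum method for large $L/\mu$, over to general regularizers.

\appendix

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{The method.} Let $L=1$, $\rho=\frac1{16}$ and $\gamma=\frac{40}{79}$. Only the pairs $(x_t,y_t)$ are scored, with weights $\alpha_t=\gamma t$, so now $A_t=\gamma t(t+1)/2$. Define $\zeta_T=0$ and
\[
(1+\rho)\zeta_t=\rho(\alpha_{t+1}+\zeta_{t+1})\quad(1\le t<T),\qquad\kappa_t:=(1+\rho)\zeta_t\quad(1\le t\le T).
\]
Backward induction gives $0\le\zeta_t\le\rho\gamma(t+1+\rho)$. Put $c_1=c_2=0$, and $c_t=\alpha_t/32$ for $t\ge3$. With $w_0=0$ and $s_0=0$, play
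\begin{align*}
y_t&=\nabla f\Big(\frac1{A_t}\Big(\sum_{i<t}\alpha_ix_i+\alpha_tx_{t-1}-c_ts_{t-1}\Big)\Big),\\
w_t&=\sum_{i\le t}\alpha_iy_i+\zeta_ty_t,\qquad x_t=\argmin_{x\in\X}\ip{w_t}{x}+\phi(x).
\end{align*}
Output $\bar x_T=A_T^{-1}\sum_t\alpha_tx_t$. For the analysis, set $x_{T+1}=u$ and $y_{T+1}=\nabla f(\bar x_T)$. As in Theorem~\ref{thm:meta}, the sum of the two regrets is at least $A_T(f(\bar x_T)-f(u))$. Since $A_T=T(T+1)/3.95$, it suffices to bound this sum by $\phi(u)$.

\emph{The $y$-player.} By Lemma~\ref{lem:oftrl}, her regret is at most
\begin{equation}\label{eq:ry}
\sum_{t=1}^T\Big(\ip{\Delta_t}{\alpha_ts_t+c_ts_{t-1}}-\frac{A_t}2\|\Delta_t\|_*^2\Big).
\end{equation}

\emph{The $x$-player.} Let $\Theta_t=\phi+\ip{w_t}{\cdot}$, and define
\[
d_t=\Theta_{t-1}(x_t)-\Theta_{t-1}(x_{t-1}),\qquad d_t'=\Theta_t(x_{t-1})-\Theta_t(x_t).
\]
Both are at least $\frac12\|s_t\|^2$, and $d_t+d_t'=-\ip{w_t-w_{t-1}}{s_t}$. Apply strong convexity of $\Theta_t$ at the midpoint of $x_{t-1}$ and $x_{t+1}$, and then apply \eqref{eq:growth} to that midpoint. This gives
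\begin{equation}\label{eq:three}
d_t'+d_{t+1}\ge\tfrac14\|s_t+s_{t+1}\|^2+\tfrac14\|s_t-s_{t+1}\|^2.
\end{equation}
Telescoping gives $\phi(u)=\sum_{t=0}^T(d_{t+1}-\ip{w_t}{s_{t+1}})$. Summation by parts then shows that his regret equals
\[
\sum_{t=1}^T\alpha_t\ip{y_t}{x_t-u}=-\sum_{t=1}^T\ip{w_t-\zeta_ty_t}{s_{t+1}}=\phi(u)-\sum_{t=1}^{T+1}d_t+\sum_{t=1}^{T-1}\zeta_t\ip{y_t}{s_{t+1}}.
\]
For $1\le t<T$, the recursion for $\zeta_t$ gives $\rho(w_{t+1}-w_t)=\kappa_t\Delta_t+\zeta_ty_t$. Hence his regret is
\begin{equation}\label{eq:rx}
\phi(u)-\sum_{t=1}^{T+1}d_t-\rho\sum_{t=2}^T(d_t+d_t')-\sum_{t=1}^{T-1}\kappa_t\ip{\Delta_t}{s_{t+1}}.
\end{equation}

\emph{Cancellation.} Add \eqref{eq:ry} and \eqref{eq:rx}, maximize over each $\Delta_t$, and use \eqref{eq:three}. The sum of the regrets is at most $\phi(u)+\frac12\big(\sum_{t\le T}\|v_t\|^2/A_t-\Omega\big)$, where
\begin{align*}
v_t&=\alpha_ts_t+c_ts_{t-1}-\kappa_ts_{t+1},\\
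\Omega&=\sum_{t=1}^T\|s_t\|^2+\frac{\mathbf 1_{\{T\ge2\}}}{16}\|s_2\|^2+\frac1{32}\sum_{t=2}^{T-1}\big(\|s_t-s_{t+1}\|^2+\|s_t+s_{t+1}\|^2\big).
\end{align*}
Write $v_1=\alpha_1s_1-\kappa_1s_2$ and, for $t\ge2$,
\[
v_t=(\alpha_t-c_t-\kappa_t)s_t+\kappa_t(s_t-s_{t+1})+c_t(s_{t-1}+s_t).
\]
Each vector that has a nonzero coefficient in these expressions has its own term in $\Omega$, and no term is used twice. Put $k_t=\kappa_t/\alpha_t$, so that $0\le k_t\le\frac{17}{256}(1+\frac{17}{16t})$. By the weighted Cauchy--Schwarz inequality, $\sum_t\|v_t\|^2/A_t\le\Omega$ holds provided that
\[
P_t\le\frac{A_t}{\alpha_t^2}=0.9875\Big(1+\frac1t\Big),\qquad
P_t:=\begin{cases}1+16k_1^2&t=1,\\(1-k_2)^2+32k_2^2&t=2,\\(\frac{31}{32}-k_t)^2+32k_t^2+\frac1{32}&t\ge3.\end{cases}
\]
Since $k_1\le0.14$ and $k_2\le0.11$, we have $P_1\le1.32$ and $P_2\le1.39$, which suffice. For $t\ge3$, $P_t$ is convex in $k_t$. It is less than $0.97$ at $k_t=0$, and at most $0.9866+0.173/t+0.165/t^2$ at the upper end of the range. Both values are below $0.9875(1+1/t)$. \qed

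\begin{thebibliography}{99}\small
\bibitem{CP16} A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math. Program.} 159, 2016.
\bibitem{D17} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017.
\bibitem{DT22} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022.
\bibitem{DT14} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
\bibitem{GJP} B. Grimmer, S. Jo and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
\bibitem{GW} B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.
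\bibitem{JGR} U. Jang, S. Das Gupta and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.
\bibitem{KST} S. Kakade, S. Shalev-Shwartz and A. Tewari. On the duality of strong convexity and strong smoothness: learning applications and matrix regularization. Manuscript, 2009.
\bibitem{KF16} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
\bibitem{KPODR} J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas and E. K. Ryu. Mirror duality in convex optimization. arXiv:2311.17296, 2023.
\bibitem{LZ18} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.} 171, 2018.
\bibitem{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
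\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N05} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{PPR} C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. \emph{Appl. Math. Optim.} 88, 2023.
\bibitem{RS13} A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. \emph{NeurIPS}, 2013.
\bibitem{SA} H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
\bibitem{SALS} V. Syrgkanis, A. Agarwal, H. Luo and R. E. Schapire. Fast convergence of regularized learning in games. \emph{NeurIPS}, 2015.
\bibitem{TD23} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.} 199, 2023.
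\bibitem{Tit} E. C. Titchmarsh. Reciprocal formulae involving series and integrals. \emph{Math. Z.} 25, 1926.
\bibitem{T08} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{VFL} B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.} 2, 2018.
\bibitem{WA18} J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.
\bibitem{WAL} J.-K. Wang, J. Abernethy and K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. \emph{Math. Program.} 205, 2024.
\end{thebibliography}

\end{document}
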